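# The Price of Forgetting in Sliding Window Release for Private Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private sliding window learner is asked to protect each record, and also to forget it once it leaves the window. The algorithm of Watson, Ghosh, Rozemberczki and Sarkar does both. We show that doing both can cost a polynomial factor in accuracy. We construct smooth, Lipschitz, convex losses on which a private mechanism has excess risk $\tilde O(1/(\epsilon w))$ on every window of size $w$ of every stream. If its memory must be independent of expired records, the optimal excess risk under pure differential privacy becomes $\tilde\Theta((\epsilon w)^{-1/2})$. Under approximate differential privacy it becomes $\tilde\Theta((\epsilon w)^{-2/3})$, even if only the distribution of each single model must be independent of expired records. We also determine, up to logarithms, what is gained by keeping expired records for $s$ further steps. A polynomial gap remains in polynomial dimension.

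## 1 Introduction

Differential privacy (DP) limits how much a sequence of released models reveals about any one record. When data evolve, a second requirement is common: models should reflect only the last $w$ records. Privacy asks that every record have little influence, while forgetting asks that expired records have none.

Watson et al. (2022) meet both requirements for regularized empirical risk minimization (ERM). They keep a chain of private models trained on blocks of a strictly fixed window, and discard a model when any of its data expires. Their main accuracy guarantee concerns the newest block. Accuracy on the whole window is a secondary goal, and they list the lack of full ERM at every step as a limitation.

We ask how far accuracy on the window can be improved while keeping both requirements. Forgetting might be expected to be free here, since every expiry time is known in advance and the objective ignores the order of the records. We show that it is not.

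**Our contributions.** We construct three convex ERM problems. In the section *Sliding window release with memory*, we give a private algorithm with excess risk $\tilde O(1/(\epsilon w))$ for each of them. It makes no assumption on the stream, so privacy alone is cheap on these problems.

In the section *Sliding window release with forgetting*, we bound the error of every private mechanism that forgets a record within $s$ steps of its expiry. The optimal excess risks are as follows.

| Problem | Privacy | What must forget | Optimal excess risk |
|---|---|---|---|
| P1 | $(\epsilon,\delta)$ | each single model | $\tilde\Theta\big(\min\{(\epsilon w)^{1/3},\sqrt{w/s}\}/(\epsilon w)\big)$ |
| P2 | pure $\epsilon$ | the memory | $\tilde\Theta\big(\min\{\sqrt{\epsilon w},\,w/s\}/(\epsilon w)\big)$ |
| P3 | either, $\epsilon=1/20$ | the memory | $\Omega(w^{-9/10})$ |

The lower bounds hold when the regularization weight is at most a small constant times the stated risk. They allow $s$ up to a small constant times $w$ for P1 and P2, and up to $w^{4/5}/10$ for P3. The first two are matched by periodic restarts. P1 and P2 have very large dimension, while P3 has dimension at most $2w^2$.

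The main idea is to split a query into two random shares placed almost $w$ steps apart. The query is visible only briefly, when one share has just arrived and the other is about to expire. A forgetting mechanism must therefore answer many queries about the same data without knowing what it has already been asked.

## 2 Related Work

Continual release was introduced by Dwork et al. (2010) and Chan et al. (2011), and extended to window sums by Bolot et al. (2013). Kasiviswanathan et al. (2017) used periodic retraining for private incremental ERM. Jain et al. (2023) proved lower bounds with the exponents $1/3$ and $1/2$ by using later records to pose queries about earlier ones, a device we also use. Their problems are hard for all continual mechanisms, so their bounds do not isolate a cost of forgetting.

The closest work combines continual privacy with *retroactivity*, which asks that later answers behave as if a deleted record had never been inserted. Kaplan et al. (2026) give a generic exactly retroactive transformation for window problems, and note that linear window statistics do not need it. Cohen et al. (2026) compare privacy with retroactivity for real-valued tasks with time-stamped records and explicit deletion requests. The general question of whether the two requirements conflict belongs to these papers. With deletion requests, a stream can insert a query and withdraw it at once. In a window every record stays for exactly $w$ steps, and we know of no earlier separation in that setting. Our condition on memory is a form of history independence (Naor and Teague 2001).

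Several earlier ideas enter the proofs. Dwork, Naor and Vadhan (2012) showed that stateless private mechanisms answer far fewer counting queries than stateful ones. Bun, Steinke and Ullman (2017) gave the online threshold algorithm that we use, and a binary search lower bound for pure privacy. Releasing all thresholds is impossible on very large domains (Bun et al. 2015), and we borrow the Ramsey argument of Alon et al. (2019). Problem P2 is inspired by the separation of online learning from pure private learning by Feldman and Xiao (2014). Our test statistics are correlation attacks in the style of Dwork et al. (2015).

## 3 Preliminaries

**Empirical risk minimization.** A problem consists of a convex set $\mathcal W\subset\mathbb R^d$ and a loss $\ell(\theta,z)$. Given a stream $z_1,z_2,\dots$, the objective at time $t\ge w$ is
$$F_t(\theta)=\frac1w\sum_{i=t-w+1}^{t}\ell(\theta,z_i)+\lambda\|\theta\|_2^2 .$$
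A mechanism releases $\theta_t\in\mathcal W$ after reading $z_t$. Its *error* is the supremum of $\mathbb E F_t(\theta_t)-\min_{\mathcal W}F_t$ over all streams and all $t\ge w$. Streams are fixed in advance.

**Definition 1 (Differential privacy).** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(z)\in O]\le e^\epsilon\Pr[M(z')\in O]+\delta$ for all streams $z,z'$ that differ in one position and all events $O$ on the entire output sequence. When $\delta=0$ we write $\epsilon$-DP.

Throughout, $w$ exceeds an absolute constant, $w^{-1/2}\le\epsilon\le1$, $\delta\le1/w$, $0\le\lambda\le1$ and $0\le s\le w$. We write $c,C$ for positive absolute constants and read division by zero as $\infty$. The notation $\tilde O$ hides a fixed power of $\log w$, or of $\log(w/\delta)$ when $\delta>0$. It hides no dependence on the dimension.

### 3.1 Problem description

We use a weak and a strong notion of forgetting.

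**Definition 2 (Forgetting).** A mechanism is *$(s,\eta)$-forgetting* if, whenever two streams agree on the last $w+s$ positions up to time $t$, the two laws of $\theta_t$ are within total variation distance $\eta$.

The *memory* at time $t$ consists of $\theta_t$ and everything else retained after step $t$. Later steps use only the memory, the time, new records and fresh coins.

**Definition 3 (Erasing).** A mechanism is *$s$-erasing* if the law of its memory at time $t$ depends only on $t$ and the last $w+s$ records.

The memory may be unbounded, and may hold raw records and secret random seeds. Every $s$-erasing mechanism is $(s,0)$-forgetting. The sliding window algorithm of Watson et al., with single-record updates, is $0$-erasing.

### 3.2 Basic approaches

Suppose a bounded loss admits error $\tilde O(1/(\epsilon w))$ at every privacy level. There are two simple ways to add erasure.

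One can restart the mechanism on the stored window every $s$ steps. This is $s$-erasing and uses each record in $O(w/s)$ runs. Alternatively, one can retrain every $T$ steps, with the $T$ oldest records replaced by a fixed record. This is $0$-erasing, uses each record $O(w/T)$ times, and adds $O(T/w)$ to the error.

By composition, the better method loses a factor $\tilde O(\min\{(\epsilon w)^{1/3},\sqrt{w/s}\})$ under approximate privacy and $\tilde O(\min\{\sqrt{\epsilon w},w/s\})$ under pure privacy. Our lower bounds reach these factors.

## 4 Sliding window release with memory

### 4.1 The learning problems

Fix a finite set $X$ of *examples*, a set $\mathbb Z_N$ of *queries*, a table $A(q,x)\in\{-1,0,1\}$ and an integer $0\le\tau\le w$. We view $A(q,x)$ as the vote of example $x$ on query $q$.

A *token* is a triple in $\{\mathsf L,\mathsf R\}\times[w]\times\mathbb Z_N$. The tokens $(\mathsf L,j,a)$ and $(\mathsf R,j,b)$ *match*, and together they *pose* the query $a+b$. A record is a token, an example or a blank.

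A model has a coordinate $u_0$, a coordinate $u_\pi$ for each token $\pi$, and a coordinate $p_{q,\sigma}$ for each query $q$ and sign $\sigma$. With $\mathbf e$ denoting standard basis vectors, $\mathcal W$ is the convex hull of the following *generators*:

- the origin;
- $\mathbf e_0+\mathbf e_\pi$, for each token $\pi$;
- $2\mathbf e_0+\mathbf e_\pi+\mathbf e_{\pi'}+\mathbf e_{q,\sigma}$, for each sign $\sigma$ and each matching pair $\pi,\pi'$ posing $q$.

Let $\psi$ be the Huber function, with $\psi(p)=p^2$ for $|p|\le\frac14$ and $\psi(p)=\frac{|p|}2-\frac1{16}$ otherwise. Define
$$\ell(\theta,z)=\frac\tau w u_0+\begin{cases}-u_z& z\text{ is a token},\\ \sum_{q:\,A(q,z)\ne0}\psi(p_{q,-A(q,z)})& z\text{ is an example},\\ 0& z\text{ is blank.}\end{cases}$$

On $\mathcal W$ all coordinates are nonnegative, $u_0=\sum_\pi u_\pi\le2$, $\sum p_{q,\sigma}\le1$ and $\|\theta\|^2\le7$. Since $|\psi'(p)|\le2|p|$, the loss is convex, $2$-smooth, $3$-Lipschitz and bounded by $3$ on $\mathcal W$.

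Let $h_\pi$ count the copies of $\pi$ in the window. Let $r_{q,\sigma}$ count the examples in the window with $A(q,x)=-\sigma$. Then
$$wF_t(\theta)=\sum_\pi(\tau-h_\pi)u_\pi+\sum_{q,\sigma}r_{q,\sigma}\psi(p_{q,\sigma})+w\lambda\|\theta\|^2. \tag{1}$$
A good model thus selects a frequent matching pair, and leans toward the majority vote on the query it poses.

Two of our tables come from graphs of large degree whose small subgraphs are sparse.

**Lemma 4.1.** *For every $\Delta\ge3$ there is a $\Delta$-regular bipartite graph with $N=\Delta^5$ vertices on each side, in which every set of $V\le\Delta^{7/3}$ vertices spans at most $3V$ edges. Its edges can be signed so that the signed $N\times N$ incidence matrix $B$ has operator norm at most $2\sqrt\Delta$.*

We identify one side with the queries and call the vertices of the other side *sites*. In the *graph table*, an example is a site $v$ with a label $\xi=\pm1$, and $A(q,(v,\xi))=\xi B_{qv}$. Put $J=\lfloor\log_2w\rfloor+1$. The three problems are:

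- **P1.** Here $X=\{0,\dots,N-1\}$ and $\tau=0$. The vote $A(q,x)$ is $1$ if $x\le q$ and $-1$ otherwise.
- **P2.** The graph table with $\Delta=2^{\lceil\sqrt{\epsilon w}\rceil}$ and $\tau=\lceil32J^2\epsilon^{-1}\ln(8w^3N)\rceil$.
- **P3.** The graph table with $\Delta=\lfloor(w/2)^{1/5}\rfloor$ and $\tau=\lfloor w/(10\Delta)\rfloor$. Here we fix $\epsilon=1/20$.

With $K=\lceil(4w/\tau)^2\rceil$ and $w$ large, both P2 and P3 satisfy
$$32J^2\epsilon^{-1}\ln(8w^3N)\le\tau\le w,\qquad 2K\le\Delta^{7/3}. \tag{2}$$

### 4.2 Sliding window algorithm

A *block* is an interval $(i2^l,(i+1)2^l]$ with $2^l\le w$. Each position lies in $J$ blocks. Each interval of length at most $w$ splits into at most $2J$ blocks.

An *oracle* for a block is a private online algorithm that receives queries $q$ and estimates the block's contribution to $r_{q,+}$ and $r_{q,-}$. Our oracles (Lemmas A.3 and A.5) have polylogarithmic error because they remember their earlier queries.

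**Algorithm 1.** Input: a working window size $w'\le w$ and a restart period $T\le\infty$. At each time $t$:

1. Discard the records, histograms and oracles that do not lie wholly in $(t-w',t]$. If $T$ divides $t$, discard all oracles.
2. For each block in $(t-w',t]$ that ends at $t$, compute a private histogram of its tokens. If $t<w$, skip the remaining steps.
3. Split $(t-w',t]$ into blocks and add their histograms to get $\hat h$. Let $H_t=\{\pi:\hat h_\pi>\tau/2\}$.
4. Send each query posed by a pair in $H_t$ to the oracles of these blocks, creating oracles where needed. Add the answers to get $\hat r$.
5. Release a minimizer of (1), with $\hat h,\hat r$ in place of $h,r$, over the hull of the generators whose tokens all lie in $H_t$.

**Privacy and Utility Guarantees.** The noise parameters are given in Appendix A.3.

**Theorem 4.2.** *Algorithm 1 is $(\epsilon,\delta)$-DP on P1, for any $\delta>0$, and $\epsilon$-DP on P2 and P3. It is $s$-erasing whenever $w'+T\le w+s$.*

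**Theorem 4.3.** *With $w'=w$ and $T=\infty$, Algorithm 1 has error $\tilde O(1/(\epsilon w))$ on all three problems. For every $s$, there are $s$-erasing choices of $w'$ and $T$ with error*
$$\tilde O\!\left(\frac{\min\{(\epsilon w)^{1/3},\sqrt{w/s}\}}{\epsilon w}\right)\text{ on P1},\qquad \tilde O\!\left(\frac{\min\{\sqrt{\epsilon w},\,w/s\}}{\epsilon w}\right)\text{ on P2}.$$

## 5 Sliding window release with forgetting

### 5.1 Queries that are visible once

Let $D$ be a list of $n$ examples or blanks, and let $q_1,\dots,q_k$ be queries. Choose a positive integer $m\ge\tau$, put $P=2m+s$, and assume that
$$kP+m+n\le w. \tag{3}$$
Draw $a_1,\dots,a_k$ independently and uniformly from $\mathbb Z_N$. Set $b_j=q_j-a_j$ and $t_j=jP+w$. Build a stream as follows:

- positions $jP+1,\dots,jP+m$ hold the token $L_j=(\mathsf L,j,a_j)$;
- positions $(k+1)P+1,\dots,(k+1)P+n$ hold $D$;
- positions $t_j-m+1,\dots,t_j$ hold the token $R_j=(\mathsf R,j,b_j)$;
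- all other positions are blank.

By (3), these ranges are disjoint. The $j$th *answer* is $y_j=p_{q_j,+}-p_{q_j,-}\in[-1,1]$, read from the model released at time $t_j$.

**Example 1.** For $k=3$ the stream has the form $L_1L_2L_3\,D\,R_1R_2R_3$. At time $t_2$ the window holds $L_2L_3\,D\,R_1R_2$, which determines $q_2$. It carries no information about $q_1$, because $L_1$ has expired and $b_1$ alone is uniform.

**Lemma 5.1.** *Run an $(\epsilon,\delta)$-DP mechanism with error $\alpha$ on this stream, and put $\Gamma=4w(\alpha+7\lambda)$. Let $g_j(D,q)$ be the value of $\mathbb Ey_j$ when $(q_1,\dots,q_j)=(0,\dots,0,q)$. For every fixed query sequence, the following hold.*

1. *The map $D\mapsto(y_1,\dots,y_k)$ is $(\epsilon,\delta)$-DP, and $y_j$ is produced before $q_{j+1}$ is used.*
2. *Let $S$ be the sum of the votes of the examples in $D$ on $q_j$. If at most $m-\tau$ of these votes are nonzero, then $S\,\mathbb Ey_j\ge|S|/2-\Gamma$.*
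3. *If the mechanism is $(s,\eta)$-forgetting, then $|\mathbb Ey_j-g_j(D,q_j)|\le2\eta$.*
4. *The run up to time $t_j-m$ determines a function $\phi_j:\mathbb Z_N\to[-1,1]$ such that the conditional mean of $y_j$ is $\phi_j(q_j)$. If the mechanism is $s$-erasing, the law of $\phi_j$ depends only on $D$ and $j$, and $\mathbb E\phi_j(q)=g_j(D,q)$.*

### 5.2 Lower bounds

The first bound needs only the weak notion of forgetting.

**Theorem 5.2.** *For every $w$ there is an $N$ for which P1 has the following property. Let $\Pi=\min\{(\epsilon w)^{1/3},\sqrt{w/s},1/\eta\}$ and suppose $\Pi\ge60$. Every $(\epsilon,\delta)$-DP, $(s,\eta)$-forgetting mechanism has error at least*
$$c\,\frac{\Pi}{\epsilon w}-7\lambda .$$

The second concerns pure privacy with erasure, the two properties of the algorithm of Watson et al.

**Theorem 5.3.** *Let $\Pi=\min\{\sqrt{\epsilon w}/\log^2w,\;w/s\}$ and suppose $\Pi\ge C$. Every $\epsilon$-DP, $s$-erasing mechanism for P2 has error at least*
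$$c\,\frac{\Pi}{\epsilon w}-7\lambda .$$

The third shows that a gap does not require very large dimension. Records of P3 have $O(\log w)$ bits, and its dimension is $1+2wN+2N\le2w^2$.

**Theorem 5.4.** *Let $s\le w^{4/5}/10$. Every $(1/20,1/w)$-DP, $s$-erasing mechanism for P3 has error at least $c\,w^{-9/10}-7\lambda$.*

Together with Theorem 4.3, these results give the table in the introduction. In particular, on P1 and P2 with small $\lambda$, error $\tilde O(1/(\epsilon w))$ requires remembering expired records for $w/\mathrm{polylog}$ further steps.

## 6 Conclusion

Privacy and forgetting can conflict even when every deletion is scheduled in advance and the objective is smooth and convex. On P1 and P2 we determined the cost up to logarithms, and periodic restarts attain it. An extension of the algorithm of Watson et al. that keeps its strict window therefore cannot, in general, match the best private mechanism.

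**Limitations.** The losses are built for the purpose, and we make no claim about logistic regression or other common losses. The dimension of P1 is a Ramsey number, and that of P2 is $2^{O(\sqrt w)}$. We have not determined the largest gap in polynomial dimension, or the optimal dependence on $\eta$. Theorems 5.3 and 5.4 assume exact erasure of the memory.

## Appendix A: Proofs

### A.1 Relevant Results

We use four published results. In this subsection the privacy parameters are not restricted by the conventions of Section 3.

**Lemma A.1** (see Dwork and Roth 2014). *Privacy parameters add under composition. For $\epsilon,\delta\in(0,\frac12]$, the composition of $r$ mechanisms, each $(\epsilon/\sqrt{8r\ln(2/\delta)},\,\delta/(2r))$-DP, is $(\epsilon,\delta)$-DP. An $(\epsilon,\delta)$-DP mechanism is $(r\epsilon,re^{r\epsilon}\delta)$-DP for changes of $r$ records.*

**Lemma A.2** (Bun, Nissim and Stemmer 2016). *For $\epsilon,\delta,\beta\in(0,\frac12]$ there is an $(\epsilon,\delta)$-DP histogram of $n$ records that reports zero for every absent item. With probability $1-\beta$, all its counts have error $O(\epsilon^{-1}\log(n/(\beta\delta)))$.*

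**Lemma A.3** (Bun, Steinke and Ullman 2017, in additive form). *For $\epsilon,\delta,\beta\in(0,\frac12]$ there is an $(\epsilon,\delta)$-DP online algorithm that holds $n$ points of $[0,1]$ and answers $k$ queries of the form "how many points are at most $q$?". With probability $1-\beta$, all answers have error $O(\epsilon^{-1}\log^{5/2}(nk/(\beta\epsilon\delta)))$.*

**Lemma A.4** (Marcus, Spielman and Srivastava 2015). *Every $\Delta$-regular bipartite graph with $\Delta\ge3$ has an edge signing whose signed adjacency matrix has norm at most $2\sqrt{\Delta-1}$.*

We also use a direct consequence of Definition 1. If $f$ is a function of the output with $0\le f\le k$, then integrating its tail probabilities gives, for neighboring inputs,
$$\mathbb E_{D'}f\le e^\epsilon\,\mathbb E_Df+\delta k. \tag{4}$$

### A.2 Proof of Lemma 4.1, and the graph oracle

*Proof of Lemma 4.1.* Take $\Delta$ independent, uniformly random partitions of the $N$ sites into numbered cells of size $\Delta$. The $N$ cells are the queries, and each is adjacent to its own sites. This graph is simple and $\Delta$-regular.

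Exposing edges one at a time shows that any $f\le N/2$ prescribed edges are all present with probability at most $(2\Delta/N)^f$. A set of $V$ vertices contains at most $V^2/4$ possible edges. For $V\le\Delta^{7/3}$, the probability that some such set spans at least $3V$ edges is therefore at most
$$(2N)^V\Big(\frac{eV}{12}\Big)^{3V}\Big(\frac{2\Delta}N\Big)^{3V}\le\Big(\frac{(V\Delta)^3}{5N^2}\Big)^V\le5^{-V}.$$
These bounds sum to less than $1$, so a suitable graph exists. Lemma A.4 supplies the signs. ∎

**Lemma A.5.** *Suppose $2K\le\Delta^{7/3}$. For every $\epsilon'>0$ the graph table has an oracle that is $\epsilon'$-DP for every fixed query sequence. If there are at most $K$ distinct queries, then with probability $1-\beta$ all answers have error $O(\log^3(2K/\beta)/\epsilon')$.*

*Proof.* The oracle adds noise to individual sites or to groups of sites, depending on how often the sites have been used. This is an online form of the usual peeling of a sparse graph into logarithmically many layers (see Barenboim and Elkin 2008).

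Let $I=\lceil\log_2K\rceil+1$. Each site has a counter, initially zero. Its *level* is the counter divided by $12$, rounded down. Every noisy count below receives independent Laplace noise of scale $2(12I+1)/\epsilon'$.

First compute a noisy count of each possible example. On a new query $q$, group its neighbors by their current level, and ignore sites of level $I$. Treat each remaining group as follows.

- If it has at most five sites, estimate its contribution to $r_{q,\pm}$ from the individual noisy counts.
- Otherwise call it *large*. Compute fresh noisy counts of its contributions to $r_{q,+}$ and $r_{q,-}$, and increase the counter of each of its sites by one.

Return the sums over the groups. A repeated query receives its earlier answer.

The groups depend only on the queries, and each record enters at most $12I+1$ noisy counts. Privacy follows from the Laplace mechanism.

For accuracy, let $V_l$ be the set of sites that ever reach level $l$. Each site of $V_1$ has at least $12$ queried neighbors. If $|V_1|\ge K$, then $K$ of these sites and the queries would span at least $12K$ edges on at most $2K$ vertices. This contradicts Lemma 4.1, so $|V_1|<K$.

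For $1\le l<I$, let $f_l$ be the total size of the large groups at level $l$. At most $\min\{K,f_l/6\}$ queries have such a group. Lemma 4.1 gives $f_l\le3(|V_l|+f_l/6)$, so $f_l\le6|V_l|$. Each site of $V_{l+1}$ was in $12$ of these groups, and hence $|V_{l+1}|\le|V_l|/2$.

It follows that $V_I$ is empty and no site is ignored. Each answer is then the true count plus at most $5I$ noise terms. A union bound over the at most $10IK$ terms in use finishes the proof. ∎

### A.3 Proof of Theorem 4.2

*Proof.* We give half the privacy budget to the histograms and half to the oracles.

On P1, each block uses Lemma A.2 with parameters $(\epsilon/(2J),\delta/(2J))$. On P2 and P3, each block adds Laplace noise of scale $4J/\epsilon$ to the count of every token. A position lies in $J$ blocks, so the collection of all histograms is $(\epsilon/2,\delta/2)$-DP or $(\epsilon/2)$-DP, respectively.

A block is in use for at most $w$ consecutive steps. Each position therefore belongs to at most $J\kappa$ oracles, where $\kappa=\lceil w/T\rceil+1$. Once the histograms are fixed, so are the queries to every oracle.

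On P1 the oracle is that of Lemma A.3. We map records that are not examples to $N$, rescale to $[0,1]$, and obtain $r_{q,\pm}$ from the thresholds $q$ and $N-1$. Since $|H_t|\le w$, an oracle receives at most $2w^3$ threshold queries. We give it the parameters
$$\epsilon'=\frac{\epsilon}{2\sqrt{8J\kappa\ln(4/\delta)}},\qquad\delta'=\frac{\delta}{4J\kappa}.$$
On P2 and P3 we use Lemma A.5 with $\epsilon'=\epsilon/(2J\kappa)$. The models are functions of the histograms and the oracle answers, so Lemma A.1 proves privacy.

Every oracle held at time $t$ was created after time $t-T$. Its queries were computed from histograms of blocks inside $(t-T-w',t]$. The memory is thus a function of the last $w'+T$ records and of independent coins. This proves the claim about erasure. ∎

### A.4 Proof of Theorem 4.3

*Proof.* We show that all relevant counts are estimated well, and then that the omitted tokens hardly matter.

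Fix a stream and a time $t$. Put $\zeta=(w-w')+\tilde O(\sqrt\kappa/\epsilon)$ on P1, and $\zeta=(w-w')+\tilde O(\kappa/\epsilon)$ on P2 and P3. We claim that, with probability $1-O(1/w)$:

- (a) $|\hat h_\pi-h_\pi|\le\zeta$ for every token present in $(t-w',t]$;
- (b) every token of $H_t$ is present in $(t-w',t]$;
- (c) $|\hat r_{q,\sigma}-r_{q,\sigma}|\le\zeta$ for every query posed by a pair in $H_t$.

Shortening the window changes each count by at most $w-w'$. Claim (a) then follows from Lemma A.2, or from a union bound over at most $2Jw$ Laplace variables. On P1, claim (b) always holds, and (c) follows from Lemma A.3 with $\beta=1/(2Jw)$.

On P2 and P3, there are $2wN$ tokens and at most $4w$ blocks in $(t-2w,t]$. With probability at least $1-1/w$, all their noise terms have magnitude at most $(4J/\epsilon)\ln(8w^3N)$. By (2), the total noise in each $\hat h_\pi$ is then at most $\tau/4$ at all times $t'\in(t-w,t]$.

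On this event, each token of $H_{t'}$ has at least $\tau/4$ copies in $(t'-w',t']$, which gives (b). At most $8w/\tau$ tokens have that many copies in $(t-2w,t]$, and they pose at most $K$ queries. So each oracle used at time $t$ has received at most $K$ distinct queries, and Lemma A.5 gives (c).

Now assume (a)–(c). By (a), $H_t$ contains every token with $h_\pi>\tau+\zeta$. Write a minimizer of $F_t$ as a convex combination of generators. Replace each generator that uses a token outside $H_t$ by the generator for its remaining token, or by the origin if none remains. No coordinate increases, so the last two terms of (1) do not increase. The first term increases by at most $2\zeta$.

The resulting point is feasible in step 5. On that feasible set, the estimated objective is within $3\zeta$ of $wF_t$. The released model therefore has excess risk at most $8\zeta/w$. The failure event adds $O(1/w)$ to the expectation.

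Taking $w'=w$ and $T=\infty$ gives $\kappa=1$ and the first bound. For the erasing bounds, use the better of two choices. The first, for $s\ge1$, is $w'=w$ and $T=s$. The second is $w'=w-T$, with $T=\lceil(w/\epsilon^2)^{1/3}\rceil$ on P1 and $T=\lceil\sqrt{w/\epsilon}\rceil$ on P2. ∎

### A.5 Proof of Lemma 5.1

*Proof.* Part 1 holds for each choice of the shares $a_j$ by post-processing, and hence also for random shares.

*Part 2.* The window at time $t_j$ contains $D$, together with $m$ copies of each of $L_j,\dots,L_k$ and $R_1,\dots,R_j$. The only matching pair present is $L_j,R_j$. Call the two generators for this pair *good*. The first term of (1) equals $-2(m-\tau)$ at a good generator, and is at least $-(m-\tau)$ at any other.

Drop the subscript $q_j$, and put $\rho=r_++r_-\le m-\tau$. Note that $S=r_--r_+$. Write $\theta\in\mathcal W$ as a convex combination with weight $\mu$ on good generators, and let $y=p_+-p_-$. We have $p_++p_-\ge\mu$ and $\psi(p)\ge\frac p2-\frac1{16}$. Therefore
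$$wF_{t_j}(\theta)\ge-(1+\mu)(m-\tau)+\frac{\rho\mu}4-\frac{Sy}4-\frac\rho{16}\ \ge\ F_0-\frac{Sy}4,$$
where $F_0=-2(m-\tau)+3\rho/16$.

Now mix the good generators with weights $\frac34$ and $\frac14$, giving more weight to the sign of $S$. The bound on $\psi$ is an equality at this point, so
$$w\min F_{t_j}\le F_0-|S|/8+7w\lambda.$$
Subtracting and taking expectations gives $w\alpha\ge|S|/8-S\,\mathbb Ey_j/4-7w\lambda$, as required.

*Parts 3 and 4.* For any fixed queries, the tuple $(b_1,\dots,b_{j-1},a_j,\dots,a_k)$ is uniform on $\mathbb Z_N^k$. Couple the streams for two query sequences by giving them the same tuple. Up to time $t_j-m$ they differ only in $L_1,\dots,L_{j-1}$. If both sequences have the same $q_j$, this remains true up to time $t_j$.

The last of these tokens is at position $(j-1)P+m=(t_j-m)-(w+s)$. So from time $t_j-m$ onward, they all lie outside the last $w+s$ positions. Part 3 follows from Definition 2 and $|y_j|\le1$.

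Between times $t_j-m$ and $t_j$, the mechanism reads only copies of $(\mathsf R,j,q_j-a_j)$. The conditional mean of $y_j$ is therefore $\phi_j(q_j)$, for a function $\phi_j$ determined by $a_j$ and the memory at time $t_j-m$. By the coupling and Definition 3, the joint law of these two does not depend on the earlier queries. Setting those queries to zero gives $\mathbb E\phi_j(q)=g_j(D,q)$. ∎

### A.6 Proof of Theorem 5.2

*Proof.* Forgetting makes the mean answer nearly a function of the data and the current query. Ramsey's theorem reduces this to a function of the query's rank, which accuracy forces to increase somewhere. A binary search placed at that rank then exposes one data value.

Set
$$\nu=\lfloor\Pi/60\rfloor,\qquad k=900\nu^2,\qquad m=n=\nu\lfloor1/\epsilon\rfloor,\qquad\gamma=\frac1{20\nu}.$$
Since $\nu^3/\epsilon\le w/60^3$ and $\nu^2s\le w/60^2$, condition (3) holds. We show that $\Gamma>n/4$. This proves the theorem, because $n\ge\nu/(2\epsilon)$. Suppose instead that $\Gamma\le n/4$.

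*Reduction to ranks.* For a set $U\subset X$ of size $\nu$, let $D(U)$ list its elements in increasing order, each $\lfloor1/\epsilon\rfloor$ times. Color each set $V=\{v_0<\dots<v_\nu\}$ by the array
$$\Big(\big\lfloor g_j(D(V\setminus\{v_i\}),v_i)/\gamma\big\rfloor\Big)_{1\le j\le k,\ 0\le i\le\nu}.$$
The number of colors does not depend on $N$, and $\nu,k\le w$. If $N$ is large enough in terms of $w$, Ramsey's theorem gives a set $\Omega\subset X$ of size $2^{k+1}-1+\nu$ whose subsets of size $\nu+1$ all have the same color.

Fix one such subset $V$, and let $G_j(i)=g_j(D(V\setminus\{v_i\}),v_i)$. Whenever $U\subset\Omega$, $q\in\Omega\setminus U$, and exactly $i$ elements of $U$ lie below $q$, we have
$$|g_j(D(U),q)-G_j(i)|\le\gamma. \tag{5}$$
Lemma 5.1(2), with $S=-n$ and $S=n$, gives $G_j(0)\le-\frac14$ and $G_j(\nu)\ge\frac14$. Hence some $i\in\{1,\dots,\nu\}$ satisfies
$$\sum_{j=1}^k\big(G_j(i)-G_j(i-1)\big)\ge\frac k{2\nu}. \tag{6}$$

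*The two datasets.* Let $U$ consist of the $i-1$ smallest and the $\nu-i+1$ largest elements of $\Omega$. Arrange the other $2^{k+1}-1$ elements in a complete binary search tree. Choose a leaf $x$ uniformly, and let $q_1,\dots,q_k$ be the internal nodes on the path from the root to $x$. The signs $\sigma_j=A(q_j,x)$ are independent and uniform, and $q_j$ is determined by $\sigma_1,\dots,\sigma_{j-1}$.

Let $D=D(U)$. Obtain $D'$ by replacing the $i$th smallest element of $U$ with $x$. The two lists differ in $\lfloor1/\epsilon\rfloor$ positions. Consider the statistic $Z=\sum_j\sigma_jy_j$.

Under $D$, the sign $\sigma_j$ is independent of $y_1,\dots,y_j$ and the earlier signs. So $\mathbb E_DZ=0$ and $\mathbb E_DZ^2\le k$. The positive part therefore satisfies $\mathbb E_DZ^+\le\sqrt k/2$.

Under $D'$, the number of distinct data values below $q_j$ is $i$ if $\sigma_j=1$, and $i-1$ otherwise. Apply Lemma 5.1(3) and (5) for each fixed $x$, then average and use (6). This gives
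$$\mathbb E_{D'}Z\ge\frac k{4\nu}-k(\gamma+2\eta).$$

*Contradiction.* For each fixed $x$, group privacy compares $D$ and $D'$ with parameters $(1,3\delta/\epsilon)$. Applying (4) to $Z^+$ and averaging over $x$ yields
$$\frac1{4\nu}\le\gamma+2\eta+\frac e{2\sqrt k}+\frac{3\delta}\epsilon .$$
Each of the four terms on the right is at most $1/(20\nu)$. For the last one, we use $\delta\le1/w$ and $\epsilon w\ge60\nu$. Their sum is at most $1/(5\nu)$, a contradiction. ∎

### A.7 Proofs of Theorems 5.3 and 5.4

Both proofs query random neighbors of one site. An erasing mechanism cannot retain which site this is.

Choose a site $v$ uniformly. Let $q_1,\dots,q_k$ be independent uniform neighbors of $v$, and put $Z=\sum_jB_{q_jv}\,y_j$.

**Lemma A.6.** *Suppose the mechanism is $s$-erasing and $D$ is fixed independently of $v$. Put $d_j=(B^\top\phi_j)_v/\Delta$. Then each $\phi_j$ is independent of $v$, $\mathbb E[Z\mid v]=\sum_j\mathbb E[d_j\mid v]$, and*
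$$\mathbb E|Z|\le\sqrt k+\frac{2k}{\sqrt\Delta},\qquad \Pr[Z\ge k/8]\le e^{-k/512}+\frac{1024}\Delta.$$

*Proof.* Up to time $t_j-m$, the site $v$ affects the run only through $q_1,\dots,q_{j-1}$. By Lemma 5.1(4), $\phi_j$ is therefore independent of $v$. Lemma 4.1 now gives
$$\mathbb Ed_j^2=\frac{\mathbb E\|B^\top\phi_j\|^2}{N\Delta^2}\le\frac4\Delta .$$
Thus $Y=\sum_jd_j$ satisfies $\mathbb EY^2\le4k^2/\Delta$, and $\Pr[Y\ge k/16]\le1024/\Delta$.

Given $v$ and the run up to time $t_j-m$, the term $B_{q_jv}y_j\in[-1,1]$ has mean $d_j$. So $Z-Y$ is a sum of martingale differences, and $\mathbb E(Z-Y)^2\le k$. The Azuma–Hoeffding inequality gives $\Pr[Z-Y\ge k/16]\le e^{-k/512}$. Combining the bounds for $Y$ and $Z-Y$ proves the lemma. ∎

*Proof of Theorem 5.3.* On P2 we have $\tau=\Theta(\sqrt{w/\epsilon}\,\log^2w)$. For a small absolute constant $c_0$, set
$$k=\lfloor c_0\Pi\rfloor,\qquad n=\lfloor k/(1024\epsilon)\rfloor,\qquad m=2\tau.$$
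Then $n\le\tau$, $\Delta\ge2^k$, and (3) holds. It suffices to show that $\Gamma>n/4$.

Suppose not, and let $D'$ consist of $n$ copies of the example $(v,+1)$. The votes on $q_j$ sum to $nB_{q_jv}$, so Lemma 5.1(2) gives $\mathbb E_{D'}Z\ge k/4$. Since $Z\le k$, it follows that $\Pr_{D'}[Z\ge k/8]\ge1/7$.

Let $D$ consist of $n$ blanks. Apply group privacy for each fixed $v$ and query sequence, then average and apply Lemma A.6 to $D$. We obtain
$$\frac17\le e^{\epsilon n}\Big(e^{-k/512}+\frac{1024}{\Delta}\Big)\le1025\,e^{-k/1024}.$$
This is false when $\Pi\ge C$ for a large enough $C$. ∎

*Proof of Theorem 5.4.* Set $k=\Delta$, $n=N\le w/2$ and $m=\tau+\Delta$. Then $kP\le3w/10+2\Delta^2$, so (3) holds for large $w$. Let $D$ contain one example $(v',\xi_{v'})$ for every site $v'$, with uniform labels that are independent of each other and of $v$. We bound $\mathbb E[\xi_vZ]$ from below by accuracy and from above by privacy.

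A query $q$ receives $\Delta$ nonzero votes, with sum $(B\xi)_q$. This sum has second moment $\Delta$ and fourth moment at most $3\Delta^2$. By Hölder's inequality, $\mathbb E|(B\xi)_q|\ge\sqrt{\Delta/3}$. Apply Lemma A.6 conditionally on $\xi$, and then parts 4 and 2 of Lemma 5.1:
$$\mathbb E[\xi_vZ]=\sum_{j=1}^k\frac1{N\Delta}\sum_q\mathbb E\big[(B\xi)_q\,g_j(D,q)\big]\ge\frac12\sqrt{\Delta/3}-\Gamma\ge0.28\sqrt\Delta-\Gamma .$$

Next fix $v$, the queries and all labels except $\xi_v$. Write $\mathbb E_\pm$ for the expectation when $\xi_v=\pm1$. Applying (4) to the positive and negative parts of $Z$ gives
$$\mathbb E_+Z-\mathbb E_-Z\le(e^\epsilon-1)\big(\mathbb E_-Z^++\mathbb E_+Z^-\big)+2\delta k.$$
Halve this inequality and average. Lemma A.6 gives $\mathbb E|Z|\le3\sqrt\Delta$, so with $\epsilon=1/20$ and $\delta=1/w$,
$$\mathbb E[\xi_vZ]\le(e^\epsilon-1)\,\mathbb E|Z|+\delta k\le0.16\sqrt\Delta+1 .$$

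Hence $\Gamma\ge\sqrt\Delta/10$ for large $w$. That is, $\alpha+7\lambda\ge\sqrt\Delta/(40w)\ge c\,w^{-9/10}$. ∎
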